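# Near-Optimal Private Linear Queries via Group Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group shuffle model of differential privacy, $n$ users are split into $k$ groups of equal size, and each group has its own shuffler. Abouei and Canonne, who introduced the model, showed that this split multiplies the mean squared error (MSE) of binary summation by about $k$. They asked how the model relates to the local and shuffle models in general.

We answer this question for linear queries. For every finite workload and every group size, we determine the optimal error of one-round $(\varepsilon,\delta)$-private protocols on worst-case data, provided $\varepsilon\le1$ and $0<\delta\le 1/(10kn)$. The answer is a three-term factorization norm, and it is tight up to factors polylogarithmic in the number of queries, the domain size and $1/\delta$. It follows that, for groups of at least $1/\varepsilon$ users, *every* workload loses at least a factor $k$ in MSE relative to a single shuffler, up to such polylogarithmic factors. Some lose more: for halfplane counting on a fine polynomial-size grid, with $\varepsilon=1$ and a small inverse-polynomial $\delta$, the optimal MSE is $\tilde\Theta(k\sqrt n+k^2)$. Our lower bound holds even if each group has a trusted curator. Our protocols assume that all members of a group follow them, and we do not bound their communication.

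## 1 Introduction

The accuracy achievable under differential privacy (DP) [9] depends on whom the users trust. In the central model a curator sees all the data, while in the local model (LDP) nobody does. In the shuffle model [3, 8], users trust a third party only to permute their messages. Abouei and Canonne [1] observed that users spread over several organizations may be unable to agree on such a party, and proposed the *group shuffle* model, with one shuffler per group. One group gives the shuffle model, and $n$ groups give the local model.

For binary summation, they showed that it is essentially optimal to run an unbiased shuffle protocol in each group and add the results. They then asked whether the model has algorithms of its own, whether group shuffle protocols can be converted into better shuffle protocols, and whether it helps to let groups use different randomizers.

We study these questions for *linear queries*, which include histograms, marginals, range counts and the empirical risks of a class of classifiers. Here the two extreme trust models are well understood.

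- In the central model, Nikolov, Talwar and Zhang [23] and Nikolov [22] found the optimal average error for every workload and database size, up to polylogarithmic factors (see also [4]). Recent work of Nikolov, Tang and Ullman [24] competes with the corresponding discrepancy lower bound even when queries arrive online.
- In the non-interactive local model, Edmonds, Nikolov and Ullman [11] characterized the error by the approximate $\gamma_2$ norm.

These two theories use different quantities and different proofs. For $k$ parties that each hold many records, the results we know of concern particular tasks, such as frequency estimation [18] or nonparametric regression [6].

We give one characterization, tight up to polylogarithmic factors, for all workloads and all $k$ (Theorems 1 and 2). What is new is the whole range $1<k<n$. It has three consequences for linear queries.

First, if groups have at least $1/\varepsilon$ users, any group shuffle protocol can be replaced by a shuffle protocol whose MSE is smaller by a factor $k$, up to polylogarithmic factors (Corollary 3). Second, the model does have algorithms of its own. Our protocol is biased, with a bias tuned to the number of *other* groups, and for halfplane counting it is polynomially more accurate than concatenating any unbiased protocol (Theorem 4). Third, giving the groups different randomizers, or even trusted curators, improves the error by at most a polylogarithmic factor.

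All of this concerns one-round protocols, worst-case datasets over a finite domain, $\varepsilon\le 1$ and small positive $\delta$. As in [1], a group is protected when all its members follow the protocol. Our shuffle implementation uses the general feasibility theorem of Bitansky, Erabelli, Garg and Ishai [2], and we make no claim about its efficiency.

**Organization.** Section 2 recalls the model and defines the norm. Section 3 states the characterization and relates it to the local and shuffle models. Section 4 works out halfplane counting, and Section 5 lists open questions. The full proofs are in the appendices.

## 2 The model

There are $n=km$ users in $k$ groups of size $m$, and each user holds an element of a finite set $\mathcal X$. Two datasets are adjacent if they differ in one user's element. A group shuffle protocol $\mathcal P=(\mathcal R,\mathcal S,\mathcal A,k)$ has a public random string $\omega$ and three components:

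- A *randomizer* $\mathcal R$, common to all users, maps an input and $\omega$ to a list of messages.
- In each group, an independent *shuffler* $\mathcal S$ uniformly permutes the messages of that group.
- An *analyzer* $\mathcal A$ computes the output from $\omega$ and the $k$ shuffled lists.

**Definition 1** ([1]). *The protocol is $(\varepsilon,\delta)$-group shuffle private if, for every fixed $\omega$, the tuple of shuffled lists is $(\varepsilon,\delta)$-DP.*

Our lower bound applies to a larger class. In an $(\varepsilon,\delta)$-private *group curator protocol*, group $j$ sends the output of an arbitrary algorithm $\mathcal K_j$, run with independent coins on its $m$ inputs and $\omega$. Each $\mathcal K_j$ must be $(\varepsilon,\delta)$-DP for every fixed $\omega$. Every group shuffle private protocol is of this form [1, Lemma 1].

A *workload* is a matrix $W\in\mathbb R^{\mathcal Q\times\mathcal X}$, where $\mathcal Q$ is a finite set of queries. The answer to $q$ on a dataset $\vec x$ is $W_q(\vec x)=\sum_{i=1}^nW(q,x_i)$. For a protocol that outputs estimates $(\hat a_q)_{q\in\mathcal Q}$, let

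$$\mathrm{MSE}(\mathcal P)=\max_{\vec x}\max_q\mathbb E\big(\hat a_q-W_q(\vec x)\big)^2,\qquad \mathrm{MSE}_\infty(\mathcal P)=\max_{\vec x}\mathbb E\max_q\big(\hat a_q-W_q(\vec x)\big)^2 .$$

We prove lower bounds on the smaller of these quantities and upper bounds on the larger.

For a matrix $A$ and a distribution $\mu$ on $\mathcal X$, write

$$\|A\|_\infty=\max_{q,x}|A(q,x)|,\qquad \|A\|_\mu=\max_q\big(\mathbb E_{x\sim\mu}A(q,x)^2\big)^{1/2}.$$

The norm $\gamma_2(B)$ is the minimum of $\max_q\|u_q\|\cdot\max_x\|v_x\|$ over all factorizations $B(q,x)=\langle u_q,v_x\rangle$ in a Hilbert space. A *decomposition* of $W$ is a triple $(A,B,c)$ such that $W(q,x)=A(q,x)+B(q,x)+c(q)$ for all $q$ and $x$.

**Definition 2** (Group factorization norm). *Let $\tau=\min(m,1/\varepsilon)$, and define*

$$\Gamma_\varepsilon(W;k,m)=\sup_\mu\ \min_{(A,B,c)}\left\{k\tau\Big(\|A\|_\infty+\sqrt{\varepsilon m}\,\|A\|_\mu\Big)+\frac{\sqrt k}{\varepsilon}\,\gamma_2(B)\right\},\tag{1}$$

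*where $\mu$ ranges over distributions on $\mathcal X$ and $(A,B,c)$ over decompositions of $W$.*

**Remark 1.** The part $B$ will be answered with independent Gaussian noise, which accumulates over the groups at rate $\sqrt k$. The part $A$ will cause a bias, which accumulates at rate $k$. The part $c$ is free because $n$ is public. Strictly speaking, then, $\Gamma_\varepsilon$ is a seminorm, and it vanishes exactly when every query is constant.

## 3 The optimal error, and relation to LDP and shuffle DP

Our two main theorems show that (1) is the optimal root mean squared error, up to polylogarithmic factors.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0\le\delta\le 1/(10kn)$. Every $(\varepsilon,\delta)$-private group curator protocol $\mathcal P$ for $W$, and in particular every group shuffle protocol, satisfies*

$$\sqrt{\mathrm{MSE}(\mathcal P)}\ \ge\ \tfrac1{44}\,\Gamma_\varepsilon(W;k,m).$$

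*Proof idea.* We extract a decomposition from the protocol. The way a curator's output changes when one record is replaced by $x$, with the others drawn from $\mu$, defines a short vector $\Phi(x)$. We perturb the data distribution to first order and differentiate the expected error. The effects of the $k$ groups on the estimate are orthogonal, whereas their effects on the true answer add up. The Hahn–Banach theorem then writes each query as a linear function of $\Phi$ plus a small remainder. See Appendix A. □

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/10$, and put*

$$\Lambda=\log(2|\mathcal Q|)\sqrt{\log(1/\delta)\log(|\mathcal X|/\delta)}.$$

*There is an $(\varepsilon,\delta)$-group shuffle private protocol $\mathcal P$ for $W$, using no public randomness, with*

$$\sqrt{\mathrm{MSE}_\infty(\mathcal P)}\ \le\ \mathcal O(\Lambda)\cdot\Gamma_\varepsilon(W;k,m).$$

*Proof idea.* The right decomposition depends on a distribution $\mu$ that fits the group's data, and each group must find it privately. We use multiplicative weights, with a new decomposition at every step. There are too many steps for ordinary composition. We therefore maintain a second distribution, concentrated on the elements whose privacy has been used the most, and choose decompositions that are good for both distributions. This bounds the total squared sensitivity of every element by $\mathcal O(\log|\mathcal X|)$. See Appendix B. □

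Theorem 1 allows a different curator in each group, while Theorem 2 uses one randomizer for all users. So, for the parameters covered by both theorems, different randomizers can reduce the root mean squared error by at most a factor $\mathcal O(\Lambda)$.

**Local model.** When $m=1$, the term $\sqrt{\varepsilon m}\|A\|_\mu$ is at most $\|A\|_\infty$. Hence (1) is within a factor $2$ of

$$\min_{(A,B,c)}\Big\{n\|A\|_\infty+\frac{\sqrt n}{\varepsilon}\gamma_2(B)\Big\}.$$

This is the approximate factorization trade-off of [11]. The distribution $\mu$ starts to matter once groups have more than $1/\varepsilon$ users.

**Conversion to the shuffle model.** No non-trivial conversion in this direction was given in [1]. For linear queries we obtain the following one.

**Corollary 3.** *Let $1/m\le\varepsilon\le1$ and $0<\delta\le1/(10kn)$. For every $(\varepsilon,\delta)$-group shuffle private protocol $\mathcal P$ for $W$, there is an $(\varepsilon,\delta)$-shuffle private protocol $\mathcal P'$ for $W$ on the same $n$ users with*

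$$\mathrm{MSE}_\infty(\mathcal P')\ \le\ \frac{\mathcal O(\Lambda^2)}{k}\,\mathrm{MSE}(\mathcal P).$$

*Proof.* We have $\tau=1/\varepsilon$ for both group sizes $m$ and $n$. For every $\mu$ and every decomposition,

$$k\|A\|_\infty+k\sqrt{\varepsilon m}\|A\|_\mu+\sqrt k\,\gamma_2(B)\ \ge\ \sqrt k\Big(\|A\|_\infty+\sqrt{\varepsilon n}\|A\|_\mu+\gamma_2(B)\Big).$$

Thus $\Gamma_\varepsilon(W;k,m)\ge\sqrt k\,\Gamma_\varepsilon(W;1,n)$. Apply Theorem 1 with $k$ groups and Theorem 2 with one group. □

The conversion is not black-box, since $\mathcal P'$ is built from the workload. Binary summation shows that the factor $k$ cannot be improved.

With $k=n$ and $\varepsilon=1$, the corollary says that for every workload, the non-interactive local error is at least $\sqrt n/\mathcal O(\Lambda)$ times the central error. Even the local protocol that ignores its data gives something here. It has error at most $n$ on counting queries, and the corollary turns this into the $\tilde{\mathcal O}(\sqrt n)$ bound of Hardt and Rothblum [16].

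## 4 The example of halfplane counting

Each user now holds a point of the grid $\mathcal X=[G]^2$, and we want the number of users in every halfplane. In the central model, Muthukrishnan and Nikolov [21] showed that the optimal average squared error for $n$ points in the plane is of order $\sqrt n$. We determine the error for every number of groups.

**Theorem 4.** *Let $\varepsilon=1$, $4n^2\le G\le n^{\mathcal O(1)}$ and $n^{-\mathcal O(1)}\le\delta\le1/(10n^2)$. For halfplane counting on $[G]^2$:*

1. *Every $(1,\delta)$-group shuffle private protocol has $\mathrm{MSE}=\Omega(k\sqrt n+k^2)$.*
2. *Some $(1,\delta)$-group shuffle private protocol has $\mathrm{MSE}_\infty\le(k\sqrt n+k^2)\cdot\mathrm{polylog}(n)$.*
3. *Running an unbiased $(1,\delta)$-shuffle private protocol independently in each group and adding the estimates, as in [1, Theorem 4], always gives $\mathrm{MSE}=\Omega(k^{3/2}\sqrt n)$.*

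*Proof idea.* For the lower bounds, we test a decomposition against thin strips on the two sides of each boundary line. For the upper bound, we replace each point by its neighbor on a spanning path that few lines cross. See Appendix C. □

There is a transition at $k=\sqrt n$. Below it, grouping costs the factor $k$ of Corollary 3. Above it, the error in the estimated *fraction* of users is $\tilde\Theta(1/m)$, so adding more groups of the same size no longer helps. At the transition the optimal MSE is $\tilde\Theta(n)$, whereas unbiased concatenation gives $\Omega(n^{5/4})$ and every non-interactive local protocol gives $\Omega(n^2)$.

## 5 Discussion and future work

We have shown that one norm describes, up to polylogarithmic factors, the error of linear queries at every point between the local and shuffle models. Several questions remain.

- Can Theorem 2 be achieved with little communication, or with privacy against users who drop out?
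- What replaces (1) when the groups may interact, or when $\delta=0$?
- What replaces (1) for i.i.d. data? The records within a group are dependent in our lower bound.
- How small can the factor $\Lambda$ be made? The fingerprinting lower bounds of [5] show that it cannot be a constant.

# Appendices

## A Proof of Theorem 1

The differentiation below is in the spirit of the van Trees inequality [12], which was applied to federated privacy in [6]. Convex duality has been used before to match lower bounds with linear estimators [11, 25].

Let $E>0$ satisfy $\mathrm{MSE}(\mathcal P)\le E^2$, and fix a distribution $\mu$. We will find a decomposition whose cost in (1) is at most $44E$.

### A.1 The vectors $\Phi(x)$

Put $r=\min(m,\lfloor1/\varepsilon\rfloor)$ and $b=\lfloor m/r\rfloor$. Then

$$r\varepsilon\le1,\qquad\tau\le2r,\qquad\varepsilon m\le m/r\le2b.\tag{2}$$

We identify $z\in\mathcal X^b$ with the group dataset that contains each $z_i$ repeated $r$ times, padded with a fixed element. Its contribution to query $q$ is $V_q(z)=r\sum_iW(q,z_i)+\text{const}$. Let $z^{i\to x}$ denote $z$ with its $i$-th entry replaced by $x$.

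Let $p_{j,\omega,z}$ be the density of the output of $\mathcal K_j$ with respect to a common dominating measure. By group privacy, the outputs on $z$ and $z^{i\to x}$ satisfy the $(r\varepsilon,\delta')$-DP inequalities in both directions, where $\delta'=3r\delta\le3/10$.

We first claim that

$$|V_q(z^{i\to x})-V_q(z)|\le4E.\tag{3}$$

Fix the data of the other groups. Let $p,p'$ be the two densities of $\hat a_q$, and let $v,v'$ be the two true answers. Then $\int\min(p,p')\ge e^{-1}\int\min(p,ep')\ge(1-\delta')/e\ge1/4$. Integrating $(v-v')^2\le2(a-v)^2+2(a-v')^2$ against $\min(p,p')$ gives $(v-v')^2/4\le4E^2$, which is (3).

**Lemma 5.** *Suppose the densities $p,p'$ satisfy the $(\varepsilon',\delta')$-DP inequalities in both directions. Then $p'-p=d+s^+-s^-$, where*

$$\textstyle\int d=0,\quad|d|\le(e^{\varepsilon'}-1)p,\quad0\le s^+\le p',\quad0\le s^-\le p,\quad\int s^+=\int s^-\le\delta'.$$

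*Proof.* The functions $u=(p'-p)_+$ and $v=(p-p')_+$ have equal integrals and disjoint supports. Truncate both at $(e^{\varepsilon'}-1)p$. This removes $(p'-e^{\varepsilon'}p)_+$ from $u$ and at most $(e^{-\varepsilon'}p-p')_+$ from $v$, so each loses mass at most $\delta'$. Scale down the heavier truncation until the masses agree, and call the results $u',v'$. Take $d=u'-v'$, $s^+=u-u'$ and $s^-=v-v'$. □

Apply the lemma to $p=p_{j,\omega,z}$ and $p'=p_{j,\omega,z^{i\to x}}$, and call the first term $d_{j,\omega,z,i,x}$. Let $\mathcal H$ be the $L_2$ space of the random tuple $(j,\omega,z,y)$, where $j$ is uniform in $[k]$, $\omega$ is the public string, $z\sim\mu^b$ and $y\sim p_{j,\omega,z}$. Define $\Phi(x)\in\mathcal H$ by

$$\Phi(x)(j,\omega,z,y)=\frac1b\sum_{i=1}^b\frac{d_{j,\omega,z,i,x}(y)}{p_{j,\omega,z}(y)},$$

with $0/0=0$. These vectors do not depend on the query. Each has mean zero conditionally on $(j,\omega,z)$, and

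$$\|\Phi(x)\|\le e^{r\varepsilon}-1\le2r\varepsilon.\tag{4}$$

For $h\in\mathbb R^{\mathcal X}$, write $\Phi h=\sum_xh(x)\Phi(x)$ and $W_qh=\sum_xh(x)W(q,x)$.

### A.2 The main inequality

**Lemma 6.** *Let $f,g\in\mathbb R^{\mathcal X}$, put $h(x)=f(x)+\mu(x)g(x)$, and suppose that $\sum_xh(x)=0$. Then, for every $q$,*

$$krb\,|W_qh|\ \le\ 6E\Big(2b\|f\|_1+\sqrt b\,\|g\|_{L_2(\mu)}\Big)+\sqrt{2k}\,bE\,\|\Phi h\|.$$

*Proof.* The claim is trivial if $h=0$. Otherwise, by homogeneity, assume that $2b\|f\|_1+\sqrt b\|g\|_{L_2(\mu)}=1$. This implies $b\|h\|_1\le\sqrt b$.

*A path of data distributions.* Define a signed measure on $\mathcal X^b$, of total mass zero, by

$$\sigma=\sum_{i=1}^b\mu^{i-1}\otimes h\otimes\mu^{b-i}.$$

Let $\bar g=\mathbb E_\mu g=-\sum_xf(x)$, so that $|\bar g|\le\|f\|_1$. Writing $h=(f+\bar g\mu)+\mu\cdot(g-\bar g)$ gives

$$\|\sigma\|_1\le2b\|f\|_1+\mathbb E_{z\sim\mu^b}\Big|\sum_i(g(z_i)-\bar g)\Big|\le2b\|f\|_1+\sqrt b\|g\|_{L_2(\mu)}=1.$$

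Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$. For $\theta\in[0,1]$, put

$$\pi_\theta=\big(1-\tfrac12\|\sigma\|_1\big)\mu^b+\theta\sigma^++(1-\theta)\sigma^-.$$

This is a probability distribution. It satisfies $\pi_\theta\ge\mu^b/2$, and its derivative in $\theta$ is $\sigma$.

Draw the group datasets $z^{(1)},\dots,z^{(k)}$ independently from $\pi_\theta$ and run the protocol. Let $y_j$ be the output of group $j$, and let $Z=\hat a_q-\sum_jV_q(z^{(j)})$ be the error. For every $\theta$ we have $\mathbb E_\theta Z^2\le E^2$. So the polynomial $\beta(\theta)=\mathbb E_\theta Z$ takes values in $[-E,E]$ on $[0,1]$. By the mean value theorem, there is a $\theta$ with $|\beta'(\theta)|\le2E$. Fix this $\theta$.

*Computing the derivative.* Let $Y_j(\omega,y)$ be the expectation of $\hat a_q-\sum_{l\ne j}V_q(z^{(l)})$ when the public string is $\omega$ and the output of group $j$ is set to $y$. Then

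$$Y_j(\omega,y)-V_q(z)=\mathbb E[Z\mid\omega,\ z^{(j)}=z,\ y_j=y].$$

The accuracy guarantee holds for every dataset, so Jensen's inequality gives, for every $z\in\mathcal X^b$,

$$\mathbb E_\omega\int\big(Y_j-V_q(z)\big)^2p_{j,\omega,z}\le E^2.\tag{5}$$

Since $h$ sums to zero, every function $F$ on $\mathcal X^b$ satisfies

$$\sum_z\sigma(z)F(z)=\sum_{i,x}h(x)\,\mathbb E_{z\sim\mu^b}\big[F(z^{i\to x})-F(z)\big].$$

For $F=V_q$ this equals $rb\,W_qh$. Differentiating the product measure $\pi_\theta^k$ therefore gives

$$\beta'(\theta)+krb\,W_qh=\sum_{j,i,x}h(x)\,\mathbb E_{z\sim\mu^b}\mathbb E_\omega\int Y_j\,\big(p_{j,\omega,z^{i\to x}}-p_{j,\omega,z}\big).\tag{6}$$

We split each difference of densities by Lemma 5 and bound the two resulting sums.

*The terms $s^+-s^-$.* Center $Y_j$ at $V_q(z^{i\to x})$ in the integral against $s^+$, and at $V_q(z)$ in the integral against $s^-$. By Cauchy–Schwarz, (5) and (3),

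$$\Big|\mathbb E_\omega\int Y_j(s^+-s^-)\Big|\le2\sqrt{\delta'}E+4\delta'E\le6\sqrt{\delta'}E.$$

The total contribution of these terms to (6) is thus at most

$$kb\|h\|_1\cdot6\sqrt{\delta'}E\ \le\ 6\sqrt{3k^2br\delta}\,E\ \le\ 6\sqrt{3kn\delta}\,E\ \le\ 4E$$

in absolute value.

*The terms $d$.* Define

$$S_j=b\cdot\frac{\mu^b(z^{(j)})}{\pi_\theta(z^{(j)})}\cdot(\Phi h)(j,\omega,z^{(j)},y_j).$$

Since each $d$ integrates to zero, we may replace $Y_j$ by $Y_j-V_q(z)$ in these terms. Their contribution to (6) is then exactly $\sum_j\mathbb E[ZS_j]$.

Conditionally on $\omega$ and all the data, the $S_j$ are independent and have mean zero. Using $\mu^b\le2\pi_\theta$, we get

$$\mathbb E\Big(\sum_jS_j\Big)^2=\sum_j\mathbb ES_j^2\le2kb^2\|\Phi h\|^2.$$

By Cauchy–Schwarz, the contribution is at most $\sqrt{2k}\,bE\|\Phi h\|$ in absolute value. Substituting both bounds and $|\beta'(\theta)|\le2E$ into (6) proves the lemma. □

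### A.3 Extracting the decomposition

*Proof of Theorem 1.* Fix $q$, and put

$$\alpha_1=\frac{12E}{kr},\qquad\alpha_2=\frac{6E}{kr\sqrt b},\qquad\alpha_3=\frac{\sqrt2E}{r\sqrt k}.$$

Equip $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}\times\mathcal H$ with the seminorm $\alpha_1\|f\|_1+\alpha_2\|g\|_{L_2(\mu)}+\alpha_3\|v\|$. Consider the subspace of triples $(f,g,\Phi h)$ for which $h=f+\mu g$ sums to zero. By Lemma 6, the linear functional $W_qh$ is dominated by the seminorm on this subspace.

By Hahn–Banach, there are $a',a''\in\mathbb R^{\mathcal X}$ and $u_q\in\mathcal H$ with

$$\|a'\|_\infty\le\alpha_1,\qquad\|a''\|_{L_2(\mu)}\le\alpha_2,\qquad\|u_q\|\le\alpha_3,$$

such that $W_qh=\langle a',f\rangle+\mathbb E_\mu[a''g]+\langle u_q,\Phi h\rangle$ on the subspace.

Put $B(q,x)=\langle u_q,\Phi(x)\rangle$ and $R(x)=W(q,x)-B(q,x)$. The functional

$$(f,g)\mapsto\langle R-a',f\rangle+\mathbb E_\mu[(R-a'')g]$$

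vanishes whenever $\sum_xf(x)+\mathbb E_\mu g=0$. It therefore equals $c(q)\big(\sum_xf(x)+\mathbb E_\mu g\big)$ for some scalar $c(q)$. Hence the row $A(q,\cdot)=R-c(q)$ equals $a'$ everywhere, and equals $a''$ on the support of $\mu$.

Doing this for every $q$ gives a decomposition with $\|A\|_\infty\le\alpha_1$ and $\|A\|_\mu\le\alpha_2$. By (4), it has $\gamma_2(B)\le2r\varepsilon\alpha_3$. By (2), its cost in (1) is at most

$$2kr\big(\alpha_1+\sqrt{2b}\,\alpha_2\big)+2r\sqrt k\,\alpha_3=(24+14\sqrt2)E\le44E.$$

Since $\mu$ was arbitrary, the theorem follows. □

## B Proof of Theorem 2

We first give an algorithm for a curator who holds one group's data $x_1,\dots,x_m$, and then replace the curator by a shuffler.

Write $\Gamma=\Gamma_\varepsilon(W;k,m)$. If $\Gamma=0$, the answers do not depend on the data, so assume $\Gamma>0$. Put

$$L=\ln(e|\mathcal X|),\qquad D=\ln(4/\delta),\qquad J=\sqrt{D(D+L)},\qquad\lambda=\frac{\varepsilon}{32J}.$$

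### B.1 The curator's algorithm

Assume that $\varepsilon m\ge1$; the other case is treated at the end of Appendix B.2. Let $\alpha=\varepsilon\Gamma/k$ and $T=\lceil\varepsilon mL\rceil\le2\varepsilon mL$. By (1), we can fix, for each distribution $\nu$, a decomposition satisfying

$$\|A\|_\infty\le\alpha,\qquad\|A\|_\nu\le\frac{\alpha}{\sqrt{\varepsilon m}},\qquad\gamma_2(B)\le\frac{\varepsilon\Gamma}{\sqrt k}.\tag{7}$$

The algorithm builds on private multiplicative weights [16], in the form that uses the exponential mechanism [15]. Charging a record only for the selections that involve it goes back to [13].

Start with $\mu_1$ uniform on $\mathcal X$ and with *load* $\ell_1(x)=0$ for all $x$. For $t=1,\dots,T$:

1. Let $\rho_t$ be the distribution proportional to $e^{\ell_t(x)}$. Let $(A_t,B_t,c_t)$ be the decomposition fixed for $\nu_t=(\mu_t+\rho_t)/2$.
2. Let $\mathcal F_t$ be the list of the $2|\mathcal Q|$ functions $\pm\big(A_t(q,\cdot)-\mathbb E_{\mu_t}A_t(q,\cdot)\big)/(4\alpha)$.
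3. Select $f_t$ from $\mathcal F_t$, choosing $f$ with probability proportional to $\exp\big(\lambda\sum_if(x_i)\big)$.
4. Set $\mu_{t+1}=\mu_t\cdot(1+f_t)$ and $\ell_{t+1}=\ell_t+f_t^2$.

Since $\gamma_2$ is a norm, we can factor $\frac1T\sum_tB_t(q,x)=\langle u_q,v_x\rangle$ in finite dimension, with $\|u_q\|\le\varepsilon\Gamma/\sqrt k$ and $\|v_x\|\le1$. Draw $\xi\sim\mathcal N(0,64D\varepsilon^{-2}I)$ and output, for each $q$,

$$y_q=\Big\langle u_q,\ \sum_iv_{x_i}+\xi\Big\rangle+\frac mT\sum_t\Big(c_t(q)+\mathbb E_{\mu_t}A_t(q,\cdot)\Big).\tag{8}$$

The analyzer adds the outputs of the $k$ groups.

Every $f\in\mathcal F_t$ has $|f|\le1/2$ and $\mathbb E_{\mu_t}f=0$, so each $\mu_t$ is a probability distribution.

**Lemma 7.** *For every sequence of selections and every $x\in\mathcal X$,*

$$\sum_tf_t(x)^2\le2L\qquad\text{and}\qquad\sum_tf_t(x)\le3L.$$

*Proof.* Let $a$ be the row of $A_t$ that defines $f_t$. By (7),

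$$\|f_t\|_{L_2(\rho_t)}\le\frac{\|a\|_{L_2(\rho_t)}+\|a\|_{L_2(\mu_t)}}{4\alpha}\le\frac{2\|a\|_{L_2(\nu_t)}}{4\alpha}\le\frac1{2\sqrt{\varepsilon m}}.$$

Step $t$ therefore multiplies $\sum_xe^{\ell_t(x)}$ by

$$\mathbb E_{\rho_t}e^{f_t^2}\le1+2\,\mathbb E_{\rho_t}f_t^2\le e^{1/(2\varepsilon m)}.$$

Hence $\ell_{T+1}(x)\le\ln|\mathcal X|+T/(2\varepsilon m)\le2L$, which is the first claim.

For the second, use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. It gives

$$0\ge\ln\mu_{T+1}(x)\ge-\ln|\mathcal X|+\sum_tf_t(x)-2L.\qquad\square$$

### B.2 Privacy and accuracy

**Lemma 8.** *The curator's algorithm is $(\varepsilon,\delta/2)$-DP.*

*Proof.* Consider a dataset, and an adjacent one in which a record $x$ is replaced by $x'$. Put $\Delta_t=f_t(x)-f_t(x')$. Then $|\Delta_t|\le1$, and Lemma 7 shows that $\sum_t\Delta_t^2\le8L$ always holds.

The list $\mathcal F_t$ is determined by the earlier selections. Let $\mathbb E_t$ denote expectation conditional on those selections, under the first dataset. The privacy loss of the sequence of selections is

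$$\mathcal L=\sum_t\Big(\lambda\Delta_t+\ln\mathbb E_te^{-\lambda\Delta_t}\Big).$$

Put $w_t=\Delta_t-\lambda\Delta_t^2$, so that $|w_t|\le2|\Delta_t|$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\ln\mathbb E_te^{-\lambda\Delta_t}\le-\lambda\mathbb E_tw_t$. Therefore

$$\mathcal L\le\lambda\sum_t(w_t-\mathbb E_tw_t)+8\lambda^2L.$$

Let $\kappa=D/(4J)\le1/4$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,

$$\mathbb E_t\exp\big(\kappa w_t-\kappa^2w_t^2\big)\le1+\kappa\mathbb E_tw_t\le\exp(\kappa\mathbb E_tw_t).$$

Iterating, $\exp\big(\kappa\sum_t(w_t-\mathbb E_tw_t)-\kappa^2\sum_tw_t^2\big)$ has expectation at most $1$. Moreover $\sum_tw_t^2\le32L$. By Markov's inequality, except with probability $e^{-D}=\delta/4$,

$$\sum_t(w_t-\mathbb E_tw_t)\le32\kappa L+D/\kappa\le12J.$$

In that case $\mathcal L\le12\lambda J+8\lambda^2L\le\varepsilon/2$. So the sequence of selections is $(\varepsilon/2,\delta/4)$-DP.

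Given the selections, $\sum_iv_{x_i}$ has $\ell_2$-sensitivity at most $2$. Releasing it with noise $\xi$ is $(\varepsilon/2,\delta/4)$-DP by the standard bound for the Gaussian mechanism [10, Theorem A.1]. Composition and post-processing finish the proof. □

**Lemma 9.** *The resulting group curator protocol has $\sqrt{\mathrm{MSE}_\infty}=\mathcal O(\Lambda\Gamma)$.*

*Proof.* Subtract the group's true answer from (8), expanding $W$ as the average of its $T$ decompositions. The error on query $q$ is

$$\langle u_q,\xi\rangle-\frac1T\sum_t\sum_i\Big(A_t(q,x_i)-\mathbb E_{\mu_t}A_t(q,\cdot)\Big).$$

Let $\mathrm{gap}_t=\max_{f\in\mathcal F_t}\sum_if(x_i)-\sum_if_t(x_i)$. For all $q$ simultaneously, the second term above has absolute value at most

$$\frac{4\alpha}T\sum_t\Big(\sum_if_t(x_i)+\mathrm{gap}_t\Big)\le4\alpha\Big(\frac3\varepsilon+\frac1T\sum_t\mathrm{gap}_t\Big),$$

by Lemma 7 and $T\ge\varepsilon mL$.

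The selection rule gives $\mathbb P[\lambda\,\mathrm{gap}_t>\ln(2|\mathcal Q|)+u]\le e^{-u}$ for all $u\ge0$. So $\mathrm{gap}_t$ has $L_2$ norm at most $(\ln(2|\mathcal Q|)+2)/\lambda$. By the triangle inequality in $L_2$, the second terms of all $k$ groups together contribute at most

$$4k\alpha\Big(\frac3\varepsilon+\frac{\ln(2|\mathcal Q|)+2}\lambda\Big)=\mathcal O\big(\Gamma J\log(2|\mathcal Q|)\big)$$

to $\sqrt{\mathrm{MSE}_\infty}$.

Now condition on the selections of all groups. For each $q$, the sum of the $k$ terms $\langle u_q,\xi\rangle$ is a centered Gaussian with variance at most $64D\Gamma^2$. The largest of their absolute values has $L_2$ norm $\mathcal O\big(\Gamma\sqrt{D\log(2|\mathcal Q|)}\big)$. Both contributions are $\mathcal O(\Lambda\Gamma)$. □

If $\varepsilon m<1$, take an optimal decomposition in (1) for any one $\mu$, and factor its matrix $B$ as above. Each curator outputs $\langle u_q,\sum_iv_{x_i}+\xi\rangle+mc(q)$. The total bias is at most $km\|A\|_\infty\le\Gamma$, and the Gaussian analysis is unchanged. So Lemmas 8 and 9 hold in this case too.

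### B.3 Replacing the curator by a shuffler

We recall two results. Throughout, "within $\eta$" refers to total variation distance. The first result concerns additive randomized encodings, a notion introduced in [14].

**Theorem 10** ([2]). *Let $F$ be a function of $m$ arguments from a finite set, and let $\eta>0$. There are a finite abelian group $\mathbb G$ and randomized maps $\mathrm{Enc}_1,\dots,\mathrm{Enc}_m$ into $\mathbb G$ such that, for all $d=(d_1,\dots,d_m)$:*

- *$F(d)$ can be decoded from $\sum_i\mathrm{Enc}_i(d_i)$ with probability at least $1-\eta$;*
- *this sum is within $\eta$ of a distribution that depends only on $F(d)$.*

**Theorem 11** ([19]). *Let $m\ge2$ users each hold an element of a finite cyclic group, and let $\eta>0$. Suppose each user splits its element into sufficiently many uniformly random additive shares. Then the shuffled shares are within $\eta$ of a distribution that depends only on the sum of the elements.*

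Theorem 11 extends to any finite abelian group, by treating the cyclic factors separately and labeling the shares. Theorem 10 gives each user a different encoder, which Definition 1 does not allow. The next lemma removes this asymmetry.

**Lemma 12.** *Let $\mathcal K$ be a randomized algorithm on $\mathcal X^m$ with finite range, whose output distribution is invariant under permutations of the input. For every $\eta>0$ there is a randomizer, common to all users, such that on every $\vec x$:*

- *the shuffled messages are within $\eta$ of a fixed randomized post-processing of $\mathcal K(\vec x)$;*
- *a fixed decoding of the shuffled messages is within $\eta$ of $\mathcal K(\vec x)$.*

*Proof.* If $m=1$, the user runs $\mathcal K$. Otherwise, each user draws a uniform seed $s_i\in\mathbb Z_N$ and sets $d_i=(x_i,s_i)$. For $N$ large, there is a function $F(d)$, depending only on the multiset of the $x_i$ and on $\sum_is_i$, whose value is within $\eta/3$ of $\mathcal K(\vec x)$. This $F$ is symmetric. From now on, condition on $d$. Apply Theorem 10 to $F$ with an error $\eta'$ chosen below.

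We also need a map $\varphi:\mathbb Z_U\to\mathbb G$ such that, for independent uniform $u,u'$, the pair $(u+u',\varphi(u)+\varphi(u'))$ is within $\eta'$ of uniform. Choose $\varphi$ at random. For fixed $v$, the pairs $\{u,v-u\}$ are disjoint, and at most two values of $u$ satisfy $2u=v$. Apart from those values, the distribution of $\varphi(u)+\varphi(v-u)$ is the empirical distribution of at least $U/2-1$ independent uniform elements of $\mathbb G$. Its expected distance from uniform is $\mathcal O(\sqrt{|\mathbb G|/U})$. So a suitable $\varphi$ exists when $U$ is large.

In a *trial*, user $i$ draws a uniform slot $a_i\in[m]$ and a uniform $u_i\in\mathbb Z_U$, and forms

$$\big(\mathbf e_{a_i},\ u_i\mathbf e_{a_i},\ \mathrm{Enc}_{a_i}(d_i)+\varphi(u_i)\big)\in\mathbb Z_{m+1}^m\times\mathbb Z_U^m\times\mathbb G.$$

Here $\mathbf e_a$ is the $a$-th unit vector. Consider the sum of these triples over the users, conditionally on the slots. There are two cases.

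*The slots are distinct.* The first component shows that this has happened. The second lists the values $u_i$, which are uniform and independent of the encodings. Subtracting $\sum_i\varphi(u_i)$ from the third component leaves an encoding of a permutation of $d$. Since $F$ is symmetric, $F(d)$ can be decoded with probability $1-\eta'$, and the whole sum can be simulated from $F(d)$ to within $\eta'$.

*Two users share a slot.* By the choice of $\varphi$, the entries of the second component in the occupied slots, together with the third component, are within $\eta'$ of independent uniform elements. So the sum can be simulated to within $\eta'$ without any input.

The slots do not depend on $d$. Hence the sum of a trial is within $\eta'$ of a distribution that depends only on $F(d)$.

The slots are distinct with probability $m!/m^m\ge e^{-m}$. Run $R=\lceil e^m\ln(3/\eta)\rceil$ independent trials with the same $d$, and set $\eta'=\eta/(3R)$. The $R$ sums can then be simulated from $F(d)$ to within $\eta/3$, and they yield $F(d)$ with probability at least $1-2\eta/3$. Finally, compute all these sums with one shuffle, using Theorem 11 with error $\eta/3$. This last step loses nothing in decoding, since the shares add up to the sums exactly. Adding the errors proves both claims. □

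*Proof of Theorem 2.* The curator's algorithm is invariant under permutations of its input. Clip its output to a large box and round it to a fine grid. This preserves privacy. It also changes $\sqrt{\mathrm{MSE}_\infty}$ arbitrarily little, because there are finitely many datasets and the outputs have finite second moments.

Apply Lemma 12 to the rounded algorithm in every group. By Lemma 8, each shuffled list is $(\varepsilon,\delta/2+(1+e^\varepsilon)\eta)$-DP, and hence $(\varepsilon,\delta)$-DP for small $\eta$. The groups are independent and each record affects only one of them, so Definition 1 holds.

The analyzer decodes each list into the finite range of the rounded algorithm and adds the results. Since that range is bounded, the error converges to that of the rounded curator protocol as $\eta\to0$. Lemma 9 completes the proof. □

**Remark 2.** Groups of unequal sizes can be handled if the randomizer may depend on the group's size. Suppose that $k_i$ groups have size in $[2^i,2^{i+1})$. Fixing all other records and applying Theorem 1 gives the lower bound $\frac1{44}\max_i\Gamma_\varepsilon(W;k_i,2^i)$. Conversely, a curator can pad its dataset to size $2^{i+1}$ with a public element, and doubling $m$ multiplies (1) by less than $3$. Summing over $i$, this lower bound is tight up to a factor $\mathcal O(\Lambda\log n)$.

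## C Proof of Theorem 4

Throughout this appendix, $\varepsilon=\tau=1$ and $W$ is the incidence matrix of halfplanes and points of $[G]^2$. It has $\mathcal O(G^4)$ distinct rows, so $\Lambda=\mathrm{polylog}(n)$.

### C.1 Lower bounds

It is known that point–halfplane matrices can be hard to approximate entrywise by matrices of small $\gamma_2$ norm [17]. We use a Fourier argument, of the kind common in geometric discrepancy, that handles both norms of $A$ at once.

**Lemma 13.** *Let $N\le n$ be a positive integer, and let $\mu$ be uniform on $[N]\times[4N^2]$. Every decomposition of $W$ satisfies*

$$1\le\min\big(2\|A\|_\infty,\ \sqrt{8N}\|A\|_\mu\big)+\mathcal O\big(\gamma_2(B)/\sqrt N\big).$$

*Proof.* Restrict to the $4N^3$ columns $(s,t)\in[N]\times[4N^2]$, and to the $N^3$ rows given by the halfplanes $t\ge as+b+N$ with $(a,b)\in[N]\times[N^2]$. Let $\psi(u)$ be $1$ for $0\le u<N$, $-1$ for $-N\le u<0$, and $0$ otherwise. Put

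$$\Psi\big((a,b),(s,t)\big)=\psi(t-as-b-N).$$

Each row of $\Psi$ has $N^2$ entries equal to $1$, all inside its halfplane, and $N^2$ entries equal to $-1$, all outside. So $\langle W,\Psi\rangle=N^5$, and the constants $c(q)$ contribute nothing. Moreover,

$$|\langle A,\Psi\rangle|\le N^5\min\big(2\|A\|_\infty,\sqrt{8N}\|A\|_\mu\big),\qquad|\langle B,\Psi\rangle|\le2N^3\gamma_2(B)\|\Psi\|_{\mathrm{op}}.$$

The first bound follows by applying Hölder's inequality to each row. The second holds because the trace norm of an $N^3\times4N^3$ matrix is at most $2N^3$ times its $\gamma_2$ norm. It remains to show that $\|\Psi\|_{\mathrm{op}}=\mathcal O(N^{3/2})$.

Let $b$ and $t$ range over all of $\mathbb Z$, which can only increase the norm, and take the Fourier transform in these variables. This gives

$$\|\Psi\|_{\mathrm{op}}\le\sup_{0<\theta\le1/2}|\hat\psi(\theta)|\,\|M_\theta\|_{\mathrm{op}},\qquad M_\theta=\big(e^{2\pi\mathrm i\theta as}\big)_{a,s\in[N]},$$

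where

$$|\hat\psi(\theta)|=\frac{2\sin^2(\pi N\theta)}{\sin(\pi\theta)}\le\frac{\min(1,\pi^2N^2\theta^2)}\theta.$$

The large sieve inequality [20] states that if real numbers $\phi_a$ are $\theta$-separated modulo $1$, then the matrix with entries $e^{2\pi\mathrm i\phi_as}$, $s\in[N]$, has squared operator norm at most $N+1/\theta$. Any $\lfloor1/\theta\rfloor$ consecutive values of $a$ give $\theta$-separated numbers $a\theta$. The rows of $M_\theta$ split into at most $1+2N\theta$ such blocks, so

$$\|M_\theta\|_{\mathrm{op}}^2\le(1+2N\theta)(N+1/\theta)\le2(1+N\theta)^2/\theta.$$

Substituting $y=N\theta$, we conclude that

$$\|\Psi\|_{\mathrm{op}}\le\sqrt2\,N^{3/2}\sup_{y>0}\frac{(1+y)\min(1,\pi^2y^2)}{y^{3/2}}=\mathcal O(N^{3/2}).\qquad\square$$

*Proof of part 1.* Lemma 13 with $N=\lceil\sqrt n\rceil$ gives $\sqrt n\|A\|_\mu+\gamma_2(B)=\Omega(n^{1/4})$. Since $k\sqrt m=\sqrt k\sqrt n$, it follows that $\Gamma_1(W;k,m)=\Omega(\sqrt k\,n^{1/4})$.

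For any positive integer $K\le n$, the lemma with $N=K$ gives $K\|A\|_\infty+\sqrt K\gamma_2(B)=\Omega(K)$. Hence

$$\Gamma_1(W;K,m)=\Omega(K).\tag{9}$$

Take $K=k$ and apply Theorem 1. □

*Proof of part 3.* Let an unbiased shuffle protocol for $m$ users have MSE $V$. Adding $K$ independent copies gives MSE exactly $KV$, since every group can hold the worst dataset.

Take $K=\lfloor\sqrt{nk}\rfloor\le n$. Then $K^2m\le n^2$, so $\delta\le1/(10K^2m)$ and Theorem 1 applies to $K$ groups of size $m$. By (9), $KV=\Omega(K^2)$. Thus $V=\Omega(\sqrt{nk})$, and $k$ copies have MSE $kV=\Omega(k^{3/2}\sqrt n)$. □

### C.2 Upper bound

We use the following result on spanning paths.

**Theorem 14** ([7]). *Any $N$ points in the plane can be ordered so that every halfplane separates only $\mathcal O(\sqrt N)$ pairs of consecutive points.*

The theorem extends to multisets by keeping equal points consecutive.

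*Proof of part 2.* Let $S$ be a set of at most $n$ grid points, ordered as in Theorem 14. Each halfplane meets $S$ in $\mathcal O(\sqrt n)$ intervals of the order, and hence in $\mathcal O(\sqrt n\log n)$ disjoint dyadic intervals. Each point lies in $\mathcal O(\log n)$ dyadic intervals. Factoring through the dyadic intervals shows that the submatrix $W_S$ with columns in $S$ satisfies

$$\gamma_2(W_S)=\mathcal O(n^{1/4}\log n).\tag{10}$$

Fix $\mu$. Given a point $x$, draw $z_1,\dots,z_n$ independently from $\mu$. Order $x,z_1,\dots,z_n$ as in Theorem 14, by a rule that depends only on their multiset, and break ties among equal points uniformly at random. Let $x^+\in\{z_1,\dots,z_n\}$ be the cyclic successor of $x$ in this order. Define

$$B(q,x)=\mathbb E\,W(q,x^+),\qquad A=W-B,\qquad c=0.$$

Clearly $\|A\|_\infty\le1$.

Conditionally on $z_1,\dots,z_n$, each column of the matrix of expected values of $W(q,x^+)$ is a convex combination of columns of $W_{\{z_1,\dots,z_n\}}$. Taking convex combinations of columns does not increase $\gamma_2$, and $\gamma_2$ is convex. So (10) gives $\gamma_2(B)=\mathcal O(n^{1/4}\log n)$.

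If $x\sim\mu$, the $n+1$ points are exchangeable, so the position of $x$ in the order is uniform given their multiset. By Jensen's inequality, for every $q$,

$$\mathbb E_{x\sim\mu}A(q,x)^2\le\mathbb P\big[W(q,x)\ne W(q,x^+)\big]=\mathcal O(n^{-1/2}).$$

Since $\mu$ was arbitrary,

$$\Gamma_1(W;k,m)=\mathcal O\big(k+k\sqrt m\,n^{-1/4}+\sqrt k\,n^{1/4}\log n\big)=\mathcal O\big(k+\sqrt k\,n^{1/4}\log n\big).$$

Theorem 2 now gives the claim. □
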